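\documentclass[article,onecolumn]{IEEEtran}
\usepackage[left=3cm,right=3cm,top=1.5cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\nrip}{\mathrm{NeuRIP}_s}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{The Restricted Isometry of Sigmoid Networks: Scale-Free Generalization through a Tur\'an--Nazarov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restricted isometry property is invariant under scaling, so that one sample can certify generalization at every level of accuracy. For $\mathrm{ReLU}$ networks it is available only when the weights are bounded in terms of the function norm, and three neurons show that this is unavoidable.

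We prove that shallow sigmoid, softplus and SiLU networks need no such bound. Our main result is a Tur\'an--Nazarov inequality whose exponent is polynomial in the width $n$, for arbitrary biases and output weights. In fixed dimension, it gives the Neural Restricted Isometry Property for all networks with bounded inner weights from polynomially many samples. For Gaussian inputs in dimension $d$, it gives a lower isometry with a dimension-free constant from $O(nd\ln n)$ samples. In both cases the sample size does not depend on the accuracy. For deep sigmoid networks we prove a qualitative counterpart, which includes all degenerate parameters.
\end{abstract}

\section{Introduction}

A learning algorithm sees a hypothesis only through finitely many values. The restricted isometry property states that these values determine its norm up to a factor, and it makes nonlinear least squares quasi-optimal \cite{EST}. Goe{\ss}mann and Kutyniok \cite{GK} brought this idea to neural networks. They proved a Neural Restricted Isometry Property for shallow $\mathrm{ReLU}$ networks and deduced that whole sublevel sets of the empirical risk generalize. Their sample complexity grows with the ratio of the weights to the function norm. For the difference of two networks this ratio diverges as the networks approach each other, so every gain in accuracy requires new data. The obstruction is a narrow hat function \cite{CKM}, and similar functions underlie the lower bounds of \cite{BGV}. Other activations, other input distributions and deep networks are named in \cite{GK} as open directions.

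An analytic network cannot vanish on an open set. Indeed, $2q+1$ generic values determine a network with $q$ parameters \cite{Son,Amir}. Grohs and Tr\"odler \cite{GT} recently made this stable for deep $\tanh$ networks, on compact sets of regular parameters and with a non-explicit constant. Regularity excludes colliding neurons and vanishing output weights, and thus an overparameterized student close to its teacher. For sums of exponentials such degenerations are harmless, because of the inequality of Tur\'an and Nazarov \cite{Tur,Naz}. Estimates of this type allow sampling without a frequency gap \cite{CKPS}. For a sigmoid network with $n$ neurons, clearing denominators produces $2^n$ exponentials, and we are not aware of a published inequality with a subexponential exponent. Arguments with poles \cite{Fef} or with prime multiples of the weights \cite{XX} prove identifiability. Pfaffian geometry \cite{KM,LL} counts zeros and sign patterns. Neither provides such a lower bound on the values of a network.

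We prove the inequality with a polynomial exponent. If $f$ is a univariate network with $n$ neurons and inner weights of modulus at most $c_w$, then for every interval $I$ and every $\Omega\subset I$ of positive measure
\begin{align*}
\sup_I|f|\le e^{Nc_w|I|}\Big(\frac{2|I|}{|\Omega|}\Big)^N\sup_\Omega|f|\,,\qquad N=(2n)^{O(1)}\,.
\end{align*}
The biases and output weights are arbitrary, and the neurons need not be separated. The proof combines Tur\'an's method with a sieve over primes and an uncertainty argument in the spirit of Donoho and Stark \cite{DS}.

Section~\ref{sec:ass} fixes the setting. Section~\ref{sec:conc} states the isometry theorems and shows which of their features are necessary. Section~\ref{sec:gen} turns them into bounds on the expected risk. The Tur\'an--Nazarov inequality is Theorem~\ref{thm:TN} in Section~\ref{sec:size}, and open questions follow in Section~\ref{sec:concl}. The appendices contain the remaining proofs in full.

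\section{Notation and Assumptions}\label{sec:ass}

Let $\sigma(v)=1/(1+e^{-v})$. The activation $\phi$ is the \emph{sigmoid} $\sigma(v)$, the \emph{softplus} $\ln(1+e^v)$ or the \emph{SiLU} $v\sigma(v)$. Since $\tanh v=2\sigma(2v)-1$, the hyperbolic tangent is covered as well. A \emph{shallow network} with parameters $\bar p=(a_0,(a_i,w_i,b_i)_{i=1}^n)$ is the function
\begin{align*}
\phi_{\bar p}(x)=a_0+\sum_{i=1}^na_i\,\phi(\langle w_i,x\rangle+b_i)\,,\qquad x\in\rr^d\,.
\end{align*}

\begin{assumption}\label{ass:par}
The inner weights satisfy $\|w_i\|\le c_w$. The biases $b_i$ and output weights $a_i$ are arbitrary real numbers. We write $\bar P_n$ for the set of all such parameters.
\end{assumption}

\begin{assumption}\label{ass:data}
The data $(x_j,y_j)_{j=1}^m$ are independent with common law $\mu$, and $\mathbb Ey^2<\infty$. The marginal $\mu_x$ is either (a) uniform on a convex body $\mathcal X\subset\rr^d$ of diameter at most $1$, or (b) standard Gaussian.
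\end{assumption}

The letters $C,c$ denote positive absolute constants. We write $N=(2n)^{C_0}$, where the absolute constant $C_0$ may increase from one statement to the next.

\section{Concentration of the Empirical Norm at All Scales}\label{sec:conc}

We compare $\|f\|_\mu^2=\mathbb Ef(x)^2$ with $\|f\|_m^2=\frac1m\sum_jf(x_j)^2$.

\begin{definition}[\cite{GK}]
For $s\in(0,1)$, the event $\nrip(\bar P)$ holds if every $\bar p\in\bar P$ satisfies
\begin{align*}
(1-s)\|\phi_{\bar p}\|_\mu^2\le\|\phi_{\bar p}\|_m^2\le(1+s)\|\phi_{\bar p}\|_\mu^2\,.
\end{align*}
\end{definition}

The next two theorems concern all of $\bar P_n$. They assume no lower bound on $\|\phi_{\bar p}\|_\mu$.

\begin{theorem}\label{thm:rip}
Let Assumption~\ref{ass:data}(a) hold, and let $u\ge1$ and $s\in(0,1)$. Then $\nrip(\bar P_n)$ holds with probability at least $1-e^{-u}$, provided that
\begin{align*}
m\ge\big(N(1+c_w)\big)^d\,\ln(2+c_w)\,\frac u{s^2}\,.
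\end{align*}
\end{theorem}

In high dimension, the number of parameters is enough for a lower isometry, up to a logarithm.

\begin{theorem}\label{thm:gauss}
Let Assumption~\ref{ass:data}(b) hold, and let $m\ge C\big(nd(1+c_w)\ln(2n)+u\big)$ with $u\ge1$. With probability at least $1-e^{-u}$, every $\bar p\in\bar P_n$ satisfies
\begin{align*}
\|\phi_{\bar p}\|_\mu\le\exp\big[N(1+c_w)^2\big]\,\|\phi_{\bar p}\|_m\,.
\end{align*}
\end{theorem}

We prove Theorem~\ref{thm:rip} in Section~\ref{sec:size} and Theorem~\ref{thm:gauss} in Appendix~\ref{app:sample}.

\begin{remark}
Both theorems fail for $\mathrm{ReLU}$ and every $m$, since three neurons form a hat function that misses all samples. The following examples use the sigmoid and $c_w>0$.

(i) The power $c_w^d$ in Theorem~\ref{thm:rip} is needed up to logarithms. Letting the bias of one neuron tend to $-\infty$ produces $f(x)=\exp(-c_w\sum_kx^{(k)}/\sqrt d)$. On the cube $[0,d^{-1/2}]^d$, for fixed $d$ and large $c_w$, the square $\|f\|_\mu^2$ is of order $c_w^{-d}$. If $m=o((c_w/\ln c_w)^d)$, then $\|f\|_m^2\le c_w^{-2d}$ with high probability.

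(ii) The constant in Theorem~\ref{thm:gauss} has to be exponential in $n$ and in $c_w^2$. The functions $(x^{(1)})^{n-1}$ and $\exp(c_wx^{(1)})$ are limits of networks, and all samples have $|x_j^{(1)}|\le2\sqrt{\ln m}$ with high probability. The constant is therefore at least $(cn/\ln m)^{(n-1)/2}$ and at least $\exp(c_w^2-2c_w\sqrt{\ln m})$.
\end{remark}

For deep networks, the phenomenon persists without an explicit constant.

\begin{theorem}\label{thm:deep}
Fix an architecture with $q$ parameters, sigmoid hidden layers and a scalar affine output layer. Consider all networks whose hidden weight matrices have entries in $[-c_w,c_w]$, with arbitrary biases and output weights. For almost every $(x_1,\dots,x_{2q+1})\in\mathcal X^{2q+1}$ there is $\Lambda<\infty$ such that any two of these networks satisfy
\begin{align*}
\sup_{\mathcal X}|f-\tilde f|\le\Lambda\max_j|f(x_j)-\tilde f(x_j)|\,.
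\end{align*}
\end{theorem}

For scalar outputs, this removes the regularity assumption from \cite[Theorem 1.4]{GT}. The short proof in Appendix~\ref{app:sample} is independent of the rest of the paper. Theorem~\ref{thm:rip} has no polynomial analogue in arbitrary depth. The map $v\mapsto\sigma(1+v)+\sigma(1-v)-2\sigma(1)$ is quadratic at $0$, so $x^{2^k}$ is a limit of networks of depth $k$ and width two. On $[0,1]$ this function alone requires $c2^k/k$ samples.

\section{Uniform Generalization of All Sublevel Sets}\label{sec:gen}

The \emph{expected risk} of $f$ is $\|f-y\|_\mu$, and its \emph{empirical risk} is $\|f-y\|_m$. For $\xi\ge0$, let
\begin{align*}
\bar Q_{y,\xi}=\{\bar q\in\bar P_n:\|\phi_{\bar q}-y\|_m\le\xi\}\,.
\end{align*}

\begin{theorem}\label{thm:gen}
Let $m$ satisfy the bound of Theorem~\ref{thm:rip} or of Theorem~\ref{thm:gauss} for width $2n$. Put $\Lambda=(1-s)^{-1/2}$ in the first case and $\Lambda=\exp[N(1+c_w)^2]$ in the second. With probability at least $1-e^{-u}$, all $\xi\ge0$, $\bar q\in\bar Q_{y,\xi}$ and $\bar p^*\in\bar P_n$ satisfy
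\begin{align*}
\|\phi_{\bar q}-y\|_\mu\le\|\phi_{\bar p^*}-y\|_\mu+\Lambda\big(\xi+\|\phi_{\bar p^*}-y\|_m\big)\,.
\end{align*}
\end{theorem}
\begin{proof}
The difference $\phi_{\bar q}-\phi_{\bar p^*}$ has $2n$ neurons. Its norm is thus at most $\Lambda\|\phi_{\bar q}-\phi_{\bar p^*}\|_m$. Apply the triangle inequality in both norms.
\end{proof}

If the labels come from a network in $\bar P_n$, the expected risk on $\bar Q_{y,\xi}$ is at most $\Lambda\xi$, for all $\xi$ and on the same sample. For general labels, fix $\bar p^*$ and $v>1$. Then $\|\phi_{\bar p^*}-y\|_m\le v\|\phi_{\bar p^*}-y\|_\mu$ with probability at least $1-v^{-2}$. On both events, every network whose empirical risk is within $\omega$ of the infimum has expected risk at most
\begin{align*}
(1+2v\Lambda)\|\phi_{\bar p^*}-y\|_\mu+\Lambda\omega\,.
\end{align*}
There is no additive statistical error, however small the approximation error is.

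\section{Size Control of Networks from Small Sets}\label{sec:size}

The restriction of a network to a line is a univariate network with the same width. We therefore work with $d=1$.

\begin{theorem}\label{thm:TN}
Let $f$ be a univariate network under Assumption~\ref{ass:par}. Let $I$ be a compact interval and $\Omega\subset I$ a set of positive measure. Then
\begin{align*}
\sup_I|f|\le e^{Nc_w|I|}\Big(\frac{2|I|}{|\Omega|}\Big)^N\sup_\Omega|f|\qquad\text{and}\qquad\sup_I|f'|\le N\Big(c_w+\frac1{|I|}\Big)\sup_I|f|\,.
\end{align*}
\end{theorem}

Both inequalities follow from a local estimate in the complex plane.

\begin{lemma}\label{lem:local}
If $c_w\le1$, then every $\Omega\subset[-\frac1{16},\frac1{16}]$ of positive measure satisfies
\begin{align*}
\max_{|z|\le1/4}|f(z)|\le|\Omega|^{-N}\sup_\Omega|f|\,.
\end{align*}
\end{lemma}
\begin{proof}[Proof sketch (complete proof in Appendices~\ref{app:cluster}--\ref{app:local})]
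We show that some Taylor coefficient of polynomial order does not cancel. The difficulty is that neurons of very different steepness can cancel each other almost completely:
\begin{align*}
\sum_{j=0}^{k-1}2^j\tanh(2^jz)=2^k\coth(2^kz)-\coth z\,.
\end{align*}
We therefore pass to the function $\beta(z)=\frac12\coth(z/2)$, by means of
\begin{align}\label{eq:beta}
\sigma(z)=\tfrac12+2\beta(2z)-\beta(z)\,.
\end{align}
In a window of Taylor coefficients, each term $\beta(b-wz)$ looks like a comb of equally spaced bumps. Very fine combs have few frequencies, and very coarse combs have few bumps, so these two kinds cannot cancel. The combs in between are controlled by M\"obius inversion along prime multiples of their spacing. This is done once for the sequence and once for its Fourier transform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TN}]
Divide $I$ into $\max\{1,\lceil8c_w|I|\rceil\}$ equal pieces. After an affine change of variables, Lemma~\ref{lem:local} applies to each piece. In one piece, $\Omega$ has density at least $|\Omega|/|I|$, and there $|f|\le(8|I|/|\Omega|)^N\sup_\Omega|f|$. Passing to an adjacent piece costs a factor $8^N$. This proves the first inequality. On each piece, Lemma~\ref{lem:local} also shows that the Taylor polynomial of degree $CN$ approximates $f$ and its rescaled derivative up to $\sup_I|f|$. Markov's inequality for polynomials gives the second inequality.
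\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
Let $|f|$ attain its maximum on $\mathcal X$ at $x_*$, and put $\lambda=1/(2N(1+c_w))$. Apply the second inequality of Theorem~\ref{thm:TN} on the segments from $x_*$. It shows that $|f|\ge|f(x_*)|/2$ on $x_*+\lambda(\mathcal X-x_*)$. Hence
\begin{align*}
\sup_{\mathcal X}f^2\le\mathcal B\,\|f\|_\mu^2\,,\qquad\mathcal B=4\lambda^{-d}\,.
\end{align*}
The functions $f^2/(\mathcal B\|f\|_\mu^2)$ thus take values in $[0,1]$ and have mean $1/\mathcal B$. The activations are Pfaffian, so these functions have pseudo-dimension at most $V=C(nd)^C$ by \cite{KM}. For such a class, \cite{LLS} shows that $Cs^{-2}\mathcal B(V\ln\mathcal B+u)$ samples give relative error at most $s$ for all means simultaneously, with probability $1-e^{-u}$. Enlarging $N$ completes the proof.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

Shallow networks with sigmoid, softplus or SiLU activation satisfy a scale-free restricted isometry once their inner weights are bounded. Cancellation between neurons costs no more than cancellation in a polynomial of degree $(2n)^{O(1)}$, apart from the exponential growth that a single neuron already shows.

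Our exponent $C_0$ is very large, and we have not tried to reduce it. The monomial $x^{n-1}$ forces $N\ge n-1$ in Theorem~\ref{thm:TN}, and we do not know whether a nearly linear bound holds. We also leave open a quantitative form of Theorem~\ref{thm:deep} in fixed depth. Our results concern sample sizes and give no efficient method for minimizing the empirical risk.

\section*{Broader Impact}

This work is theoretical. It describes when a small training error certifies a small test error. Its constants are too large to guide the design of a practical system.

\appendices

\section{Sums over Clusters of Neurons}\label{app:cluster}

In Appendices~\ref{app:cluster}--\ref{app:local} we put
\begin{align*}
L=(2n)^{C_1},\qquad K=L^{1000},\qquad\varrho=K^{-3},\qquad\delta=K^{-5}.
\end{align*}
The integer $C_1$ is so large that each expression $Cn^C(\ln L)^C$ occurring below is at most $L^{0.1}$. A quantity is \emph{negligible}, and is written $\epsilon$, if its modulus is at most $e^{-cL}$. Note that $K^{Cn}\epsilon$ is negligible.

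\begin{lemma}\label{lem:mom}
Let $k\in\{1,2\}$, and let $\theta_1,\dots,\theta_T\in\mathbb C^k$ lie in the polydisc of radius $\varrho/2$ about $0$. If $\psi$ is holomorphic on the closed polydisc of radius $\varrho$, then
\begin{align*}
\Big|\sum_i\alpha_i\psi(\theta_i)\Big|\le K^{8T}\sup|\psi|\max_{\nu\in\{0,\dots,T-1\}^k}\Big|\sum_i\alpha_i\theta_i^\nu\Big|\,.
\end{align*}
\end{lemma}
\begin{proof}
Interpolate $\psi$ in each variable by Newton's formula. By Cauchy's formula for divided differences, the coefficients of the interpolant have absolute sum at most $(C/\varrho)^{kT}\sup|\psi|$.
\end{proof}

Consider real parameters $(a_i,w_i,b_i)_{i\le n}$ with $w_i>0$. Divide the numbers $\ln w_i$ into maximal chains with steps at most $\delta$, and do the same for the numbers $b_i$. Two indices belong to the same \emph{cluster} $\cl$ if they share both chains. We fix one point $(w_\cl,b_\cl)$ in each cluster and put
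\begin{align*}
A_\cl=\max_{0\le\nu,\nu'<n}\Big|\sum_{i\in\cl}a_i\,\big(\ln(w_i/w_\cl)\big)^\nu(b_i-b_\cl)^{\nu'}\Big|\,.
\end{align*}
We use Lemma~\ref{lem:mom} mainly in the following way. Suppose that a bound for a single neuron persists when $\ln w$ and $b$ move by $\varrho$ in $\mathbb C$. Then it holds for a whole cluster, with $K^{Cn}A_\cl$ in place of $|a_i|$.

The next lemma is a variant of Tur\'an's first main theorem \cite{Tur}. Let $h(l)=\sum_i\alpha_iz_i^l$ have at most $T$ terms, with nonzero \emph{nodes} $z_i$. An index set $G$ with a chosen node $z_G$ is \emph{isolated} if $|z_i/z_G-1|\le\varrho/2$ and $|z_i-z_{i'}|\ge K^{-7}|z_G|$ for all $i\in G$ and $i'\notin G$. We put
\begin{align*}
A_G=\max_{0\le\nu<T}\Big|\sum_{i\in G}\alpha_i(z_i/z_G-1)^\nu\Big|\,.
\end{align*}

\begin{lemma}\label{lem:turan}
If $G$ is isolated, any $T$ consecutive integers in $[0,K^2]$ include an $l$ with $|h(l)|\ge K^{-9T}A_G|z_G|^l$.
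\end{lemma}
\begin{proof}
Assume $z_G=1$, and let $l_0$ be the first of the integers. Put $\Pi(z)=\prod_i(z-z_i)/(1+|z_i|)$ and
\begin{align*}
p(z)=\frac1{2\pi\ii}\oint\frac{\zeta^{-l_0}(\zeta-1)^\nu}{\Pi(\zeta)}\,\frac{\Pi(\zeta)-\Pi(z)}{\zeta-z}\,d\zeta\,.
\end{align*}
The contour bounds the union of the discs of radius $K^{-7}/2$ about the nodes of $G$. On it $|\Pi|\ge(K^{-7}/8)^T$. Thus $p$ has degree less than $T$, and its coefficients have absolute sum at most $K^{9T}$. Moreover $z_i^{l_0}p(z_i)$ equals $(z_i-1)^\nu$ for $i\in G$ and $0$ otherwise. Multiply by $\alpha_i$ and sum.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $G\supset\cl$ be a union of clusters in which all $b_i$ have the same sign, and put
\begin{align*}
\mathcal E(l,j)=\sum_{i\in G}a_i(w_i/w_\cl)^le^{-j(|b_i|-|b_\cl|)}\,.
\end{align*}
Suppose that there are $n+1$ integers $j\in[0,K]$, each with $n$ consecutive integers $l\in[0,3K]$, at which $|\mathcal E(l,j)|\le\eta$. Then $A_\cl\le K^{Cn}\eta$.
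\end{lemma}
\begin{proof}
Let $G'\subset G$ consist of the indices in the $\ln w$-chain of $\cl$. By Lemmata~\ref{lem:turan} and~\ref{lem:mom}, the sums
\begin{align*}
h_\nu(j)=\sum_{i\in G'}a_i\big(\ln(w_i/w_\cl)\big)^\nu e^{-j(|b_i|-|b_\cl|)}\,,\qquad\nu<n\,,
\end{align*}
are at most $K^{Cn}\eta$ in modulus at the $n+1$ integers. The real exponential sum $h_\nu'$ has fewer than $n$ zeros or vanishes identically. So $h_\nu$ is monotone between two successive ones among these integers, and the bound holds on an interval of length one. Apply Lemma~\ref{lem:turan} to $l\mapsto h_\nu(l/n)$ with the isolated set $\cl$, and then Lemma~\ref{lem:mom}.
\end{proof}

\section{A Sieve for Sums of Combs}\label{app:sieve}

We use two facts from number theory. For large $x$ and $x^{2/3}\le y\le x$, the interval $[x,x+y]$ contains at least $y/(2\ln x)$ primes \cite{Ing}. An integer $r$ has at most $Cr^{1/10000}$ divisors. Put $\kappa=L^{-8}$.

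\begin{lemma}\label{lem:sieve}
Let $\eta>0$ and $V'\le L^{-28}$. Let at most $n$ numbers $v_i$ and at most $n$ numbers $v_i'$ satisfy
\begin{align*}
\max\{\eta/\kappa,\,1/K\}\le v_i\le\Big(1-\frac1{200n}\Big)V'\,,\qquad v_i'\ge V'\,.
\end{align*}
For $v>0$, let $\Phi_v$ be holomorphic and bounded by $e^{CL^2}$ on the disc $|x-\frac32|\le1$. Assume $\Phi_v=0$ unless $|v_i/v-1|\le\eta$ for some $i$. Put $F(x)=\sum_{j\ge1}\Phi_{x/j}(x)$ for $x\in[1,2]$. Let $Y$ be the supremum of $|F|$ over the points at distance at least $\kappa V'$ from every $v_i'\mathbb Z$. Then $|F|$ and all $|\Phi_v|$ are at most $LY+\epsilon$ on $[1,2]$.
\end{lemma}
\begin{proof}
For $x\le2$, the condition $|jv_i/x-1|\le\eta$ confines $j$ to an interval of length at most $4\kappa$. So $F(x)$ has at most $n$ nonzero terms, and so does $F_v:=\sum_{r\ge1}\Phi_{v/r}$ for $v\le2$. At a negligible cost, we replace each $\Phi_v$ by its Taylor polynomial of degree $L^3$. Let $Z=\sup_v\sup_{[1,2]}|\Phi_v|$. We claim that
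\begin{align}\label{eq:claim}
\sup_{[1,2]}|F_v|\le Y+2nZ/L\qquad\text{for}\quad\frac1{2K}\le v\le\Big(1-\frac1{300n}\Big)V'\,.
\end{align}
Fix $x\in[1,2]$. There are at least $cL^{-7}/(v\ln K)$ primes $p$ with $pv\in[1,2]$ and $|pv-x|\le L^{-7}$. Call $p$ bad if $\Phi_{pv/j}\ne0$ for some $j$ not divisible by $p$, or if $|pv-jv_i'|<\kappa V'$ for some $i,j$. In the second case $p$ does not divide $j$ either, by the gap between $v$ and $V'$. In both cases $j/p$ is a reduced fraction within $\kappa v$ of some $v/v_i$ or $v/v_i'$. Distinct fractions with denominators at most $2/v$ differ by at least $v^2/4$. So there are at most $2n(8\kappa/v+1)$ bad primes, and some $p$ is not bad. For this prime, $F_v(pv)=F(pv)$ has modulus at most $Y$. Markov's inequality gives $|F_v'|\le2L^6nZ$, and \eqref{eq:claim} follows.

Now let $\Phi_v\ne0$. With the M\"obius function we have $\Phi_v=\sum_q\mathrm{mob}(q)F_{v/q}$. Here $F_{v/q}=0$ unless $q$ divides one of the at most $n$ integers $r\le2K$ with $\Phi_{v/r}\ne0$. At most $L^{1/2}$ values of $q$ remain, and \eqref{eq:claim} applies to each $v/q$. Hence $Z\le L^{1/2}(Y+2nZ/L)$. This gives $Z\le2L^{1/2}Y$ and $|F|\le nZ\le LY$.
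\end{proof}

\section{Non-Cancellation of Taylor Coefficients}\label{app:taylor}

\begin{theorem}\label{thm:jet}
Let $g(z)=\sum_{i=1}^na_i\beta(b_i-w_iz)=\sum_lg_lz^l$ with real $a_i$, $w_i>0$ and real $b_i\ne0$. There is an integer $l\in[K,2K]$ such that every cluster satisfies
\begin{align*}
|g_l|\ge A_\cl\,w_\cl^l\,e^{-K^2(1+|b_\cl|)}\,.
\end{align*}
\end{theorem}

For $l\ge1$, the $l$-th coefficient of $\beta(b-wz)$ has the two expansions
\begin{align*}
w^l\sum_{k\in\mathbb Z}(b+2\pi\ii k)^{-l-1}=(\operatorname{sgn}b)^{l+1}\sum_{j\ge1}\frac{(jw)^l}{l!}\,e^{-j|b|}\,.
\end{align*}
We call the terms on the left \emph{poles} and those on the right \emph{exponentials}. The \emph{location} of an exponential is $jw$. For non-integer $l$ we read $l!$ as $\Gamma(l+1)$. On $[0,3K]$, the function $x\mapsto\ln(\lambda^x/x!)$ has second derivative at most $-1/(4K)$, and its maximum over $x\ge0$ lies within distance one of $\lambda$. We refer to this as \emph{concavity}.

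\begin{proof}[Proof of Theorem~\ref{thm:jet}]
We may assume that some $A_\cl$ is nonzero.

\step{Step 1: Choice of a window.}
Put $J=L^{70}$, $T=2nJ$ and $B=L^{71}$, so that $K^{CT}\le e^B$. Choose $U$ between $L^{33}\sqrt K$ and $2L^{33}\sqrt K$ with $\big||b_i|/U-1\big|\ge1/(100n)$ for all $i$. A cluster is \emph{inner} if $|b_\cl|<U$ and \emph{outer} otherwise. Put $t_\cl=|b_\cl|/w_\cl$ and
\begin{align*}
\tau_\cl(x)=\begin{cases}A_\cl w_\cl^x\,|b_\cl+2\pi\ii J|^{-x}&\text{for inner }\cl\,,\\[2pt]A_\cl w_\cl^x\,\sup_{j\in[J,\infty)}(ej/x)^xe^{-j|b_\cl|}&\text{for outer }\cl\,.\end{cases}
\end{align*}
The \emph{tail} of an inner cluster consists of its poles with $|k|\ge J$. The tail of an outer cluster consists of its exponentials with $j\ge J$. For $x\in[K,2K]$ the tail is at most $K^{Cn}\tau_\cl(x)$, even if we sum absolute values over $k$ or $j$. Indeed, the sum for one neuron is at most $K$ times its largest term. Moving the parameters by $\varrho$ changes each term by a bounded factor, except for the rapidly decaying exponentials with $j>K^2$. The same remark justifies all later uses of Lemma~\ref{lem:mom} on clusters.

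For an outer cluster,
\begin{align}\label{eq:slope}
(\ln\tau_\cl)'(x)=\max\{\ln(Jw_\cl/x),\,-\ln t_\cl\}\,.
\end{align}
Every $\ln\tau_\cl$ is therefore concave and has at most two pieces, each of the form $\alpha+\alpha'x$ or $\alpha+\alpha'x-x\ln x$. So $[K,2K]$ splits into $Cn^2$ intervals, on each of which one cluster maximizes $\tau_\cl$. We obtain an integer $\ell$, a length $W=cK/n^2\le K/100$ and a cluster $\cl_*$ that is maximal on $I_4\subset[K,2K]$, where
\begin{align*}
I_r=[\ell-rW,\ell+rW]\,.
\end{align*}
We multiply all $w_i$ by one factor and all $a_i$ by another, so that $\tau_*(\ell)=1$ and $\tau_*'(\ell)=0$. Then $\tau_\cl\le1$ on $I_4$ for all clusters. The claim is invariant under this scaling, and it follows if $|g_l|>e^{-L}$ for some $l\in I_4$. We assume the contrary and derive a contradiction.

\step{Step 2: The terms outside the tails.}
Let $R(l)$ be the sum of the poles with $|k|<J$ of all inner clusters. Let $E(l)$ be the sum of the exponentials with $j<J$ of all outer clusters. By Step 1, $|R+E|\le K^{Cn}$ on $I_4$. We show that neither summand is very large.

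Both $R(l)$ and $l!\,E(l)$ are power sums with at most $T$ terms. Their nodes are $w_i/(b_i+2\pi\ii k)$ and $jw_i\operatorname{sgn}b_i$, respectively. Divide each set of nodes into maximal chains with steps $|\ln(z/z')|\le\delta$. These chains are isolated. Put
\begin{align*}
r_1(x)=\max_{G\text{ chain of }R}\ln\big(A_G|z_G|^x\big)\,,\qquad r_2(x)=\max_{G\text{ chain of }E}\ln\big(A_G|z_G|^x/x!\big)\,.
\end{align*}
Lemma~\ref{lem:mom} gives $|R|\le e^{B+r_1}$ and $|E|\le e^{B+r_2}$.

Suppose that $r_1>10B$ somewhere on $I_3$. By convexity this persists on an interval of length $W$ in $I_4$. On a subinterval of length $W/(2T)$, each maximum is attained by a single chain. There $(r_1-r_2)''\ge1/(4K)$, so the set $\{|r_1-r_2|\le3B\}$ consists of at most two intervals of length $C\sqrt{KB}$. We find $T$ consecutive integers on which one of $r_1,r_2$ exceeds the other by $3B$. Lemma~\ref{lem:turan} then gives an $l$ with $|R+E|\ge e^{8B}$, which is impossible.

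Hence $r_1\le10B$, $|R|\le e^{11B}$ and $|E|\le e^{12B}$ on $I_3$. For a chain $G$ of $E$, apply Lemma~\ref{lem:turan} to the $T$ integers of $I_3$ closest to $|z_G|$. By concavity,
\begin{align}\label{eq:E}
A_G|z_G|^x/x!\le\exp\Big[14B-\frac cK\min\big\{\big|x-|z_G|\big|,W\big\}^2\Big]\qquad(x\in I_2)\,.
\end{align}

\step{Step 3: The tails of inner clusters are negligible.}
Fix an inner cluster $\cl$. For a prime $k\in(J/2,3J/4)$, let $G_k$ consist of the $k$-th poles of $\cl$. We show that $G_k$ is isolated in $R$ for all but $n$ of these primes. Suppose that a node $(i',k')$ is within relative distance $2K^{-7}$ of a node $(i,k)$ with $i\in\cl$. Comparing reciprocals and using $U\le K^{0.54}$ gives
\begin{align*}
k'w_i/w_{i'}=k+O(K^{-6.4})\,,\qquad b_{i'}w_i/w_{i'}=b_i+O(K^{-6.4})\,.
\end{align*}
If $k'=k$, this forces $i'\in\cl$. Otherwise $0<k'<2k$, so $k'/k$ is a reduced fraction within $K^{-4}$ of $w_{i'}/w_\cl$. For each $i'$ this happens for at most one prime.

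Let $G_k$ be isolated, and write $z_k=w_\cl/(b_\cl+2\pi\ii k)$ and $x\in I_2$. Apply Lemma~\ref{lem:turan} to integers on the side of $x$ where $|z_k|^l$ increases. Since $|z_k/z_J|\ge1+cJ^2/U^2$, we obtain
\begin{align*}
A_{G_k}\le e^{12B}|z_k|^{-x}\le\eta:=e^{-cL^{74}}|z_J|^{-x}\,.
\end{align*}
Put $s_i=w_\cl/w_i$. By Lemma~\ref{lem:mom}, the sums $\sum_{i\in\cl}a_is_i(b_is_i+2\pi\ii ks_i)^\nu$ with $\nu<2n$ have modulus at most $e^{2B}\eta$. They are polynomials of degree at most $\nu$ in $k$, and the bound holds at more than $2n$ integers. So their coefficients are at most $e^{3B}\eta$. These coefficients are, up to factors of modulus at least one, the moments of the weights $a_is_i$ at the points $(b_is_i,s_i)$. Lemma~\ref{lem:mom}, in these coordinates centered at $(b_\cl,1)$, gives $A_\cl\le e^{4B}\eta$. Thus $\tau_\cl$ is negligible on $I_2$.

In particular, $\cl_*$ is outer. The contribution $F_0$ of all inner clusters to $g_l$ equals $R+\epsilon$ on $I_2$.

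\step{Step 4: Splitting the outer clusters.}
Let $F_\pm(x)$ be the sum of $a_i(jw_i)^xe^{-j|b_i|}/x!$ over all $j\ge1$ and all outer $i$ with $\pm b_i>0$. Then
\begin{align*}
g_l=F_0(l)+F_+(l)-(-1)^lF_-(l)\,.
\end{align*}
Choose $V\in[0.6\,\ell/J,\,0.7\,\ell/J]$ with $|w_i/V-1|\ge1/(100n)$ for all $i$. An outer cluster is \emph{sparse} if $w_\cl>V$. It is \emph{active} if $w_\cl<V$ and $|t_\cl-1|\le L/W$. Let $M_\pm$ be the contribution of the active clusters to $F_\pm$, and put $S_\pm=F_\pm-M_\pm$.

An active cluster has $w_\cl\ge U/2$ and $\tau_\cl(x)=A_\cl t_\cl^{-x}\le1$ on $I_4$. So $A_\cl\le\exp(CL^{1.1})$, and its exponential at location $\lambda$ is bounded by
\begin{align}\label{eq:active}
\exp\big[CL^{1.1}(1+\lambda/K)\big]\,e^{-\lambda}\lambda^x/x!\,.
\end{align}
For $x\in[\frac34\ell,\frac32\ell]$, the active exponentials with $|\lambda/x-1|>L/\sqrt K$ thus have negligible absolute sum, and $|M_\pm(x)|\le\exp(CL^{1.1})$.

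Put $\Delta=L^{37}\sqrt K$. We claim the following.
\begin{itemize}
\item[(S)] Let $x\in I_2$. Let $\Lambda\subset I_3$ be an interval containing $[x-\Delta,x+\Delta]$ whose end points have distance at least one from all sparse locations. Up to $\epsilon$, $S_\pm(x)$ is the sum of the sparse exponentials of that sign located in $\Lambda$.
\end{itemize}
We go through the other terms of $S_\pm$. For an outer cluster that is neither sparse nor active, the slope \eqref{eq:slope} has constant sign and modulus at least $cL/W$ on $I_4$. Its tail is therefore negligible on $I_2$. The active exponentials with $j<J$ are negligible by \eqref{eq:active}. Chains of $E$ located outside $\Lambda$ are negligible by \eqref{eq:E}. Those located in $I_3$ contain only sparse exponentials and have diameter less than one. Finally, consider a sparse tail term located outside $\Lambda$. Concavity bounds it by $e^{-cL^{74}}$ times its value at the point of $I_4$ nearest to its location, where Step 1 applies. This proves (S).

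In particular, $S_\pm(x)$ is negligible if $x\in I_2$ has distance at least $2\Delta$ from all sparse locations. At most $L^{108}\sqrt K$ integers of $I_2$ lie within $3\Delta$ of a sparse location.

\step{Step 5: Sieving the exponentials.}
Put $D=L^{72}$ and $\omega_0(x)=\exp[-L^2(x-\ell)^2/K^2]$. Choose a cutoff $0\le\chi\le1$ supported in $I_{3/2}$, with $\chi=1$ on $I_1$ and $|\chi^{(k)}|\le(CD/W)^k$ for $k\le D$. Such a function is a $(D+1)$-fold convolution of an indicator with narrow boxes. Outside $I_1$, the function $\omega_0$ and its first $L$ derivatives are at most $e^{-L^{1.7}}$. Hence $\omega=\chi\omega_0$ satisfies
\begin{align}\label{eq:omega}
|\omega^{(k)}|\le(CD/W)^k\quad(k\le D)\,,\qquad|\omega^{(L)}|\le(CL^{3/2}/K)^L\,.
\end{align}
We define sequences on $\mathbb Z$ by
\begin{align*}
H=\omega F_0\,,\qquad M=\omega\big(M_+-(-1)^lM_-\big)\,,\qquad S=\omega\big(S_+-(-1)^lS_-\big)\,.
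\end{align*}
Then $H+M+S$ is negligible. We write $h=\|H\|_\infty$ and aim to show that $h$ is negligible.

By \eqref{eq:E} and Step 1, $|F_\pm|\le e^{CB}$ on the complex discs of radius $\sqrt K$ about points of $I_{3/2}$. So $|(\omega F_\pm)^{(D)}|\le e^{CB}(CD/\sqrt K)^D$, and the Fourier transform of $\omega F_\pm$ on $\rr$ is negligible in $L^1(\{|\theta|\ge1\})$. Take a Schwartz function $\varphi$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Poisson summation gives $\omega F_+(x)=\sum_l\varphi(x-l)(M+S)(l)+\epsilon$. The same holds for $F_-$ with a factor $-(-1)^l$. Therefore
\begin{align}\label{eq:F}
|\omega F_\pm|\le Ch+\epsilon\qquad\text{on }\rr\,.
\end{align}

Fix a sign, and put $x_0=\frac34\ell$ and $\eta=L/\sqrt K$. Define
\begin{align*}
\Phi_v(x)=\omega_0(x)\sum_ia_i\frac{(xw_i/v)^x}{x!}\,e^{-x|b_i|/v}\,,
\end{align*}
summed over the active clusters of that sign with $|w_\cl/v-1|\le\eta$. By \eqref{eq:active}, $\sum_j\Phi_{x/j}(x)=\omega M_\pm(x)+\epsilon$ on $[x_0,2x_0]$. Each summand equals $a_ix^xe^{-x}/x!$ times $\exp[x\cdot O(\eta^2+L/W)]$. Hence $|\Phi_v|\le e^{CL^2}$ on the disc $|x-\frac32x_0|\le x_0$.

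After dividing all lengths by $x_0$, Lemma~\ref{lem:sieve} applies. The $v_i$ are the active $w_\cl/x_0\ge U/(4K)$, the $v_i'$ are the sparse $w_i/x_0$, and $V'=V/x_0\le1/J$. Since $\kappa V\ge2\Delta$, claim (S) and \eqref{eq:F} give $Y\le Ch+\epsilon$. We conclude that
\begin{align}\label{eq:xside}
|\Phi_v|\,,\ |\omega M_\pm|\,,\ |\omega S_\pm|\le CLh+\epsilon\qquad\text{on }[x_0,2x_0]\,.
\end{align}
Write $\hat S(\theta)=\sum_lS(l)e^{\ii l\theta}$, and similarly for the other sequences. As $S$ is negligible outside $L^{108}\sqrt K$ integers,
\begin{align}\label{eq:Shat}
\|\hat S\|_\infty\le CL^{109}\sqrt K\,h+\epsilon\,.
\end{align}

\step{Step 6: Sieving the poles.}
Summation by parts gives $(1-\zeta)^k\sum_l\omega(l)\zeta^l=\sum_l(\nabla^k\omega)(l)\zeta^l$, where $\nabla$ is the backward difference. Moreover $|1-\zeta|\ge c|\arg\zeta|$ for $\arg\zeta\in[-\pi,\pi]$. We combine this with \eqref{eq:omega} in two ways.

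With $k=D$ and $r_1\le10B$, we find that $\hat H$ is negligible outside the set $\Sigma$ of angles within $L^{74}/K$ of some $\arg(b_i+2\pi\ii k)$, with $i$ inner and $|k|<J$. Its measure is
\begin{align*}
|\Sigma|\le L^{145}/K\,.
\end{align*}
For the active clusters, put $t_i=|b_i|/w_i$ and $v_i=2\pi/|b_i|$. The pole expansion reads
\begin{align*}
M_\pm(l)=\sum_i\frac{a_i}{|b_i|}\,t_i^{-l}\sum_{k\in\mathbb Z}(1+\ii kv_i)^{-l-1}\,.
\end{align*}
The terms with $|kv_\cl|\ge L/\sqrt K$ have negligible absolute sum on $I_2$. For each other term, we sum by parts $L$ times. After multiplication by $\omega$, its transform is negligible unless $\theta$ is within $L^2/K$ of $\arctan(kv_\cl)$. So $\hat M$ is negligible at distance more than $2L/\sqrt K$ from $\pi\mathbb Z$.

Put $\theta_0=L^{-4}/\sqrt K$. Let $y_0\in[\theta_0,3L/\sqrt K]$ and $\eta=2L^2/(Ky_0)$. Define
\begin{align*}
\Psi_v(y)=\sum_l\omega(l)\,e^{\ii l\arctan y}\sum_i\frac{a_i}{|b_i|}\,t_i^{-l}\,(1+\ii yv_i/v)^{-l-1}\,,
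\end{align*}
summed over the active clusters with $b_\cl>0$ and $|v_\cl/v-1|\le\eta$. By the preceding paragraph,
\begin{align*}
\hat M(\arctan y)=\sum_{k\ge1}\Psi_{y/k}(y)+\epsilon\qquad\text{on }[y_0,2y_0]\,.
\end{align*}
On the disc $|y-\frac32y_0|\le y_0$ we have $e^{\ii\arctan y}=(1+\ii y)(1+y^2)^{-1/2}$ and $|1+y^2|\ge1$. Also $|(1+\ii y)/(1+\ii yv_i/v)|\le e^{CL^2/K}$. Hence $|\Psi_v|\le e^{CL^2}$ on this disc.

After dividing all lengths by $y_0$, Lemma~\ref{lem:sieve} applies again. Now the $v_i'$ are the numbers $2\pi/(|b_i|y_0)$ with $i$ inner, and $V'=2\pi/(Uy_0)\le L^{-28}$. The condition $\eta/\kappa\le v_\cl/y_0$ holds because $|b_\cl|\le2K/J$. At the points defining $Y$, the angle $\arctan y$ lies outside $\Sigma$, since $\kappa/U$ is far larger than $L^{74}/K$. There $|\hat M|\le\|\hat S\|_\infty+\epsilon$. The lemma gives $|\hat M(\arctan y)|\le L\|\hat S\|_\infty+\epsilon$ on all of $[y_0,2y_0]$.

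Negative angles follow by conjugation. Angles near $\pi$ are treated in the same way, with the clusters $b_\cl<0$. Together with \eqref{eq:Shat}, we obtain
\begin{align}\label{eq:Hhat}
|\hat H(\theta)|\le CL^{110}\sqrt K\,h+\epsilon\qquad\text{if }\operatorname{dist}(\theta,\pi\mathbb Z)\ge\theta_0\,.
\end{align}

\step{Step 7: The uncertainty argument.}
Write $H=H_{\rm lo}+H_{\rm hi}$, where $H_{\rm hi}$ carries the frequencies in \eqref{eq:Hhat}. Since $\sqrt K=L^{500}$, integration over $\Sigma$ gives
\begin{align*}
\|H_{\rm hi}\|_\infty\le CL^{-245}h+\epsilon\,.
\end{align*}
Let $l_0\in I_{3/2}$ have distance at least $3\Delta$ from all sparse locations. Consider the interval of length $1/\theta_0$ centered at $l_0$. On its integers of the parity of $l_0$, Taylor's formula shows that $H_{\rm lo}$ is within $Kh/L!$ of a polynomial $p$ of degree $L$. Every subinterval of length $CnL\sqrt K$ contains such an integer at distance more than $4L\sqrt K$ from all active locations. At these integers $M$ and $S$ are negligible, hence so is $H$, and $|p|\le CL^{-245}h+\epsilon$. By Markov's inequality, $p$ varies on such a subinterval by at most $CnL^{-1}\sup|p|$. So the bound for $p$ holds on the whole interval with another constant, and $|H(l_0)|\le CL^{-245}h+\epsilon$.

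At most $L^{108}\sqrt K$ integers of $I_{3/2}$ have been excluded. Fourier inversion now yields
\begin{align*}
h\le|\Sigma|\sum_l|H(l)|+\epsilon\le\frac{L^{145}}K\Big(L^{108}\sqrt K+CKL^{-245}\Big)h+\epsilon\le\frac h2+\epsilon\,.
\end{align*}
Thus $h$ is negligible, and so are all functions in \eqref{eq:xside}.

\step{Step 8: Extracting the largest cluster.}
By \eqref{eq:slope} and the normalization in Step 1, we have $w_*\le\ell/J$, $t_*\ge1$ and $A_*e^{\ell(1-t_*)}=1$. Consider the integers $j$ with $jw_*\in[\ell-K/L,\ell]$ and, for each of them, the integers $l\in[jw_*,jw_*+n]$. There $\omega(l)\ge1/e$ and
\begin{align}\label{eq:prefactor}
A_*\,\frac{(jw_*)^l}{l!}\,e^{-j|b_*|}\ge\frac1K\,.
\end{align}
We find a union of clusters $G\supset\cl_*$, all of one sign, such that
\begin{align}\label{eq:row}
\sum_{i\in G}a_i\frac{(jw_i)^l}{l!}\,e^{-j|b_i|}=\epsilon
\end{align}
for at least $n+1$ of these $j$ and all corresponding $l$.

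If $w_*<V$, then \eqref{eq:slope} forces $t_*=1$, so $\cl_*$ is active. Let $G$ consist of all active clusters of its sign. Then \eqref{eq:row} follows from \eqref{eq:xside} with $v=l/j$, since the terms omitted from $\Phi_v$ are negligible.

If $w_*>V$, choose $\eta_*\in[4\Delta/\ell,8\Delta/\ell]$ at distance at least $2/K$ from every $|w_i/w_*-1|$. Let $G$ consist of the sparse indices of the sign of $\cl_*$ with $|w_i/w_*-1|<\eta_*$. We restrict $j$ to primes, of which there are more than $2n+1$, and put $\Lambda=jw_*[1-\eta_*,1+\eta_*]$. Suppose that a sparse location $j'w_i$ with $j'\ne j$ lies within distance one of $\Lambda$. Since $w_*/w_i<1.7$, the fraction $j'/j$ is reduced, and it lies within $C\Delta/K$ of $w_*/w_i$. As $j\le2J$, this happens for at most one prime for each $i$. For the remaining primes, \eqref{eq:row} follows from (S) and \eqref{eq:xside}.

By \eqref{eq:prefactor} and \eqref{eq:row}, Lemma~\ref{lem:extract} applies with $\eta=\epsilon A_*$. It gives $A_*\le\epsilon A_*$, which contradicts $A_*>0$.
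\end{proof}

\section{The Local Tur\'an--Nazarov Inequality}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $|f|_r=\max_{|z|\le r}|f(z)|$. We first prove
\begin{align}\label{eq:double}
|f|_{1/4}\le e^N|f|_{1/16}\,.
\end{align}
Let $\phi=\sigma$. By continuity we may assume that all weights and biases are nonzero. By \eqref{eq:beta} and the oddness of $\beta$, the network is a constant plus a function $g$ as in Theorem~\ref{thm:jet}, with $2n$ terms and $w_i\le2$. Let $l$ be the order given by that theorem, and put $h=f^{(l)}$.

We replace $\beta$ in each cluster. If $|b_\cl|\le3$, we use $1/v$ plus the Taylor polynomial of degree $K^3$ of $\beta(v)-1/v$, which is holomorphic for $|v|<2\pi$. If $|b_\cl|>3$, we keep the constant and the first $K^3$ terms of the expansion $\beta(\pm v)=\pm(\frac12+\sum_{j\ge1}e^{-jv})$. In both cases, the $l$-th derivative of the error is at most $l!\exp[-cK^3(1+|b_\cl|)]$ for $|v-b_\cl|\le1$. Let $\tilde h$ be the $l$-th derivative of the modified network. Lemma~\ref{lem:mom} and Theorem~\ref{thm:jet} give
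\begin{align*}
|h-\tilde h|_{1/4}\le\tfrac12\,l!\,|g_l|=\tfrac12|h(0)|\,.
\end{align*}

The two terms $1/v$ that come from a sigmoid neuron with bias in $[-1,1]$ cancel exactly. So $\tilde h$ has at most $n$ poles $z_i$, all with $|z_i|\ge1$. Put $\Pi(z)=\prod_i(1-z/z_i)^{l+1}$. On $|z|\le1/4$, both $\Pi$ and $1/\Pi$ are bounded by $e^{CnK}$. The exponential polynomial $\Pi\tilde h$ is annihilated by an operator $\prod_k(\partial-\lambda_k)$ with at most $K^7$ factors and $|\lambda_k|\le2K^3$. Applying the partial products to $\Pi\tilde h$ gives a vector that solves a linear system of norm at most $3K^3$. Cauchy's inequality bounds its initial value. Hence $|\tilde h|_{1/4}\le e^{K^8}|\tilde h|_{1/32}$, and so $|h|_{1/4}\le e^{K^9}|h|_{1/32}$. Taylor's formula and Cauchy's inequality now give \eqref{eq:double}.

For the softplus, apply the same argument to the sigmoid network $f'$. The SiLU is the locally uniform limit of $[\ln(1+e^v)-\ln(1+e^{(1-t)v})]/t$ as $t\downarrow0$, so it inherits \eqref{eq:double} from softplus networks of width $2n$.

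Finally, let $D=\lceil CN\rceil$, and choose $D$ points of $\Omega$ at mutual distance at least $|\Omega|/(2D)$. Let $p$ be the polynomial that interpolates $f$ there. Lagrange's formula gives $|p|_{1/16}\le(C/|\Omega|)^D\sup_\Omega|f|$. Hermite's formula and \eqref{eq:double} give
\begin{align*}
|f-p|_{1/16}\le\tfrac43\big(\tfrac23\big)^D|f|_{1/4}\le\tfrac12|f|_{1/16}\,.
\end{align*}
Since $|\Omega|\le1/8$, the lemma follows after enlarging $N$.
\end{proof}

\section{Sample Complexity for Gaussian Inputs and Deep Networks}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use the small-ball method \cite{Men}. Let $\mathcal K$ denote quantities of the form $\exp[CN^2(1+c_w)^2]$. Let $f\ne0$ be a network and $\Pi$ the orthogonal projection onto the span of its inner weights. This span has dimension at most $n$, and $f=f\circ\Pi$. Normalize $\sup_{\|x\|\le1}|f(x)|=1$.

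Theorem~\ref{thm:TN}, applied on lines through the origin, gives $|f(x)|\le\exp[CN(1+c_w)(1+\|\Pi x\|)]$. Hence $\|f\|_\mu\le\mathcal K$, and $|f|\le\mathcal K$ for $\|\Pi x\|\le15\sqrt n$.

Next suppose that $\mu_x(|f|\le t)>1/10$. Within the span, the set $\{|f|\le t,\ \|x\|\le5\sqrt n\}$ then has Lebesgue measure at least $1/20$. Use polar coordinates about a point of the unit ball where $|f|=1$. Some segment of length $6\sqrt n$ from this point meets the set in length at least $(2n)^{-Cn}$. Theorem~\ref{thm:TN} gives $1\le\mathcal Kt$. So there is $t_0=1/\mathcal K$, independent of $f$, with $\mu_x(|f|\ge t_0)\ge9/10$.

To make this uniform, we approximate $f$ by a polynomial in its parameters. Put $R=4(1+c_w)\sqrt{\ln(2n)}$ and
\begin{align*}
G_f=\Big\{x:\ \|\Pi x\|\le5\sqrt n\,,\ \max_i|\langle w_i,x\rangle|\le R\Big\}\,,
\end{align*}
so that $\mu_x(G_f)\ge9/10$. Let $x\in G_f$. By Lemma~\ref{lem:local}, $t\mapsto f(tx)$ is holomorphic and bounded by $\mathcal K$ within distance $1/(4R)$ of $[-2,2]$. The map $t(\zeta)=\operatorname{artanh}(\zeta)/(\pi R)$ sends the disc $|\zeta|\le\tanh(2\pi R)$ into this region, and it sends $\zeta_1=\tanh(\pi R)$ to $1$. Let $\tilde f(x)$ be the Taylor polynomial of degree $D$ of $f(t(\zeta)x)$ at $0$, evaluated at $\zeta_1$. Since $\zeta_1/\tanh(2\pi R)\le1-e^{-CR}$, we have $|f-\tilde f|\le t_0/4$ on $G_f$ for some $D$ with $\ln D\le C(1+c_w)\ln(2n)$.

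The value $\tilde f(x)$ is a fixed linear combination of $a_0$ and the sums $\sum_ia_i\phi^{(l)}(b_i)\langle w_i,x\rangle^l$ with $l\le D$. It is thus a polynomial of degree at most $CD$ in $a_i$, $w_i$, $b_i$, $\sigma(b_i)$ and $\phi(b_i)$. We parameterize $\Pi$ by an orthonormal basis. The sets
\begin{align*}
G_f\cap\{|\tilde f|\ge3t_0/4\}
\end{align*}
are then defined by $Cn$ polynomial inequalities of degree $CD$ in $Cnd$ parameters. By \cite{GJ}, they have VC-dimension at most $Cnd\ln(nD)$. Each has measure at least $4/5$. By the Vapnik--Chervonenkis inequality, with probability $1-e^{-u}$ each of them contains half of the samples. On these samples $|f|\ge t_0/2$. Hence $\|f\|_m\ge t_0/4\ge\|f\|_\mu/\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
We combine Watanabe's standard form \cite{Wat} with the finite witness theorem. With $\tau=\sigma(b)$ we have $\sigma(v+b)=\tau e^v/(1-\tau+\tau e^v)$, which is analytic up to $\tau=0$ and $\tau=1$. Dividing by the largest output coefficient, we write every difference of two networks as a multiple of $F(\theta,\cdot)$. Here $\theta$ lies in a compact box $\Theta\subset\rr^{2q}$, and $F$ is analytic near $\Theta\times\mathcal X$.

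The function $G(\theta)=\int_{\mathcal X}F(\theta,x)^2dx$ is analytic, nonnegative and not identically zero. By Hironaka's resolution theorem, $\Theta$ is covered by the images of $[-1,1]^{2q}$ under finitely many analytic maps $\pi$, for each of which $G(\pi(y))$ is a monomial $y^{2\nu}$ times a positive analytic function. Thus $\|F(\pi(y),\cdot)\|_{L^2}\le C_\pi|y^\nu|$. This forces $F(\pi(y),x)$ to vanish to order $\nu_k$ on each hyperplane $y_k=0$. We obtain
\begin{align*}
F(\pi(y),x)=y^\nu\tilde F(y,x)
\end{align*}
with $\tilde F$ analytic and $\tilde F(y,\cdot)\not\equiv0$ for every $y$ in the cube.

The finite witness theorem \cite{Son}, \cite[Theorem A.2]{Amir} states that, for an analytic family with $2q$ parameters on a connected open set, almost every tuple of $2q+1$ points has the following property: a member that vanishes on the tuple vanishes identically. For such a tuple, $\max_j|\tilde F(y,x_j)|$ is positive on the cube. By compactness, it is at least a positive multiple of $\sup_{\mathcal X}|\tilde F(y,\cdot)|$, uniformly in $y$ and $\pi$. Multiplying by $|y^\nu|$ proves the theorem.
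\end{proof}

\end{document}
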